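# Capacities of Finite Rational Compound Channels Are Zero-Error Capacities up to a Noiseless Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be the ordinary (vanishing-error) capacity of a finite compound channel with rational transition probabilities. We construct an integer $N$ and a single discrete memoryless channel whose zero-error capacity is exactly $C+\log N$. The same holds when $C$ is the zero-error capacity of a finite family of perfect graphs. The codes combine linear algebra in several characteristics with a labelling of expander graphs.

As a consequence, the Shannon capacities of finite graphs generate a field of infinite transcendence degree. Hence no Blum–Shub–Smale machine evaluates the Shannon capacity exactly on all graphs, even with finitely many real constants, root extraction and an arbitrary discrete oracle. Assuming Schanuel's conjecture, we also obtain a fixed rational channel whose zero-error capacity cannot be written with algebraic operations, exponentials and logarithms. The Borel–Turing computability of the Shannon capacity remains open.

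## 1. Introduction

Shannon [29] defined the zero-error capacity $C_0(W)$ of a discrete memoryless channel (DMC) and showed that it equals $\log\Theta(G_W)$. Here $G_W$ is the confusability graph and $\Theta$ is the Shannon capacity of a graph. It is natural to ask how $C_0$ relates to capacities that allow a small error probability. Ahlswede [1] proved that zero-error capacities are the same as maximal-error capacities of arbitrarily varying channels (AVCs) with entries 0 and 1. For such AVCs, an error probability below one already forces zero error.

Boche and Deppe [9] studied these characterizations algorithmically, motivated by the lack of a closed formula for $C_0$. They proved that $C_0$ is not Banach–Mazur computable as a function of the channel matrix. Their proof uses the jump of $C_0$ when a transition probability becomes zero, so it says nothing about the value for one exactly given channel. They ask how complicated that value can be. They also recall that a Blum–Shub–Smale (BSS) machine can compute it when the alphabets are fixed.

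We show that, up to the capacity of a noiseless channel, the values of $C_0$ include a large class of ordinary capacities. For any DMCs $W_1,\dots,W_k$ with common alphabets and rational entries, we construct a DMC $W$ and an integer $N$ with

$$C_0(W)=\log N+\max_P\min_{1\le j\le k} I(P,W_j). \tag{1}$$

The last term is the capacity of the compound channel $\{W_1,\dots,W_k\}$. We derive (1) from a theorem on graphs: the capacity of a finite family of perfect graphs is, up to $\log N$, the zero-error capacity of one graph.

This restricts what a closed formula could look like. The numbers $\Theta(G)$ are not all algebraic over any finite set of real constants. The BSS computation of $2^{C_0}$ therefore cannot be made uniform in the alphabets, even with root extraction and the Kolmogorov oracle considered in [9]. Under Schanuel's conjecture, a closed formula already fails to exist for a single channel.

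The exact values of $\Theta$ that we know from the literature are algebraic. They include those of Lovász [22], the families of Lavi and Sason [20], and the large families of algebraic values constructed recently in [34]. Haemers [18] introduced the rank bound, and Peeters [26] studied the associated orthogonality graphs over finite fields. Alon [2], building on Frankl and Wilson [16], used two different characteristics to show that $\Theta$ is not additive. Alon and Lubetzky [3] extended this to several channels. Following Zuiddam's duality theorem [33], Vrana [31] showed how to combine upper bounds within a type. Our converse is a bound of this kind. Our graphs are related to the categorical product, whose capacity was studied by Simonyi [30] and Zeiss [32].

The main work lies in the matching code. Gargano, Körner and Vaccaro [17] construct codes in which every pair of words is distinguished by each graph of a family. Different graphs may use different positions, however, whereas a single graph needs all conditions to hold at one position. We move the conditions to a common position along the edges of an expander. The matrices that do this also carry as many additional messages as their dimension allows, so no rate is lost.

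Section 2 collects definitions and known results. Section 3 proves the theorem on families of graphs. Section 4 derives (1) and realizes a further class of numbers. Section 5 treats closed formulas and exact computation, and Section 6 discusses what remains open.

## 2. Basic Definitions and Results

All alphabets and graphs are finite, $\log$ has base two, and $[n]=\{1,\dots,n\}$. We write $\mathcal P(\mathcal X)$ for the set of probability distributions on $\mathcal X$. A DMC is a map $W:\mathcal X\to\mathcal P(\mathcal Y)$. It is *rational* if all $W(y|x)$ are rational.

**Definition 1.** Two vertices of a graph $G$ are *distinguishable* if they are distinct and non-adjacent. Two words of length $n$ are distinguishable in the strong power $G^{\boxtimes n}$ if their letters are distinguishable at some position. With $\alpha$ denoting the independence number,
$$\Theta(G)=\lim_{n\to\infty}\alpha(G^{\boxtimes n})^{1/n}.$$
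In the *confusability graph* $G_W$ of a DMC, two distinct inputs are adjacent if some output has positive probability under both.

**Theorem 2** (Shannon [29]). *For every DMC, $C_0(W)=\log\Theta(G_W)$.*

Every graph is the confusability graph of a rational DMC. Take the vertices and edges as outputs, and let input $x$ produce the uniform distribution on $x$ and its incident edges.

A *finite compound channel* is a family $\mathcal W=\{W_1,\dots,W_k\}$ of DMCs with common alphabets. One unknown member governs the whole transmission, and the error probability must tend to zero for every member.

**Theorem 3** (Blackwell, Breiman and Thomasian [7]). *The capacity of $\mathcal W$ is $C(\mathcal W)=\max_P\min_j I(P,W_j)$.*

The zero-error analogue is due to Cohen, Körner and Simonyi [11]. It describes a compound channel whose state is known to the decoder [25].

**Definition 4.** Let $\mathcal G=(G_1,\dots,G_k)$ be graphs on a common vertex set $\mathcal X$. Let $M(\mathcal G,n)$ be the largest size of a subset of $\mathcal X^n$ that is independent in every $G_j^{\boxtimes n}$, and put
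$$C_0(\mathcal G)=\lim_{n\to\infty}\tfrac1n\log M(\mathcal G,n).$$
The limit exists by Fekete's lemma.

For one graph $G$ and $P\in\mathcal P(\mathcal X)$, the *capacity within the type $P$* [12] is
$$C(G,P)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\tfrac1n\log\alpha\big(G^{\boxtimes n}[T^n_{P,\varepsilon}]\big),$$
where $T^n_{P,\varepsilon}$ consists of the words whose type is within $\varepsilon$ of $P$. We also put
$$\Phi(G,P)=\min_Q\sum_x P(x)\log\frac1{\kappa_Q(x)}.$$
Here $Q$ ranges over distributions on the cliques of $G$, and $\kappa_Q(x)$ is the probability that a clique drawn from $Q$ contains $x$. Thus $\Phi(G,P)$ is Körner's entropy [19] of the complement of $G$.

**Theorem 5.**

1. (Gargano, Körner and Vaccaro [17]) *For every finite family, $C_0(\mathcal G)=\max_P\min_j C(G_j,P)$.*
2. (Csiszár et al. [13], Marton [24]) *If $G$ is perfect, then $C(G,P)=\Phi(G,P)$ for all $P$.*

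By an *expander* we mean a simple 256-regular graph whose second largest adjacency eigenvalue is at most 32.

**Theorem 6** (Marcus, Spielman and Srivastava [23]; [4, Theorem 9.2.1]). *Expanders on $n$ vertices exist for infinitely many $n$. In an expander, the set $\partial U$ of edges leaving a vertex set $U$ satisfies*
$$|\partial U|\ge 224\,|U|\,(n-|U|)/n. \tag{2}$$

The existence statement uses $2\sqrt{255}<32$. If every vertex of $U$ has at least 64 neighbours in $U$, then $|\partial U|\le192|U|$. Hence (2) gives

$$U\ne\emptyset\ \text{ induces minimum degree at least }64\quad\Longrightarrow\quad |U|\ge n/7. \tag{3}$$

For a prime $p$, let $\mathcal I_d(p)$ be the set of idempotent $d\times d$ matrices of rank one over $\mathbb F_p$. We write $e\perp e'$ if $ee'=e'e=0$. The diagonal matrix with a single one in position $r$ is denoted by $\Delta_r$. We use three elementary facts.

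- All elements of $\mathcal I_d(p)$ are conjugate.
- A pairwise orthogonal family in $\mathcal I_d(p)$ has at most $d$ members, since their images are linearly independent.
- Kronecker products of rank-one idempotents are rank-one idempotents. Two such products are orthogonal if one pair of corresponding factors is.

We can now define the graph that replaces a family.

**Definition 7.** Let $\mathcal G=(G_1,\dots,G_k)$ be graphs on $\mathcal X$, and let $p_1,\dots,p_k$ be the first $k$ primes. The graph $\mathcal G[N]$ has vertex set
$$\mathcal X\times\mathcal I_N(p_1)\times\dots\times\mathcal I_N(p_k).$$
Vertices $(x,e_1,\dots,e_k)$ and $(x',e_1',\dots,e_k')$ are *$j$-separated* if $x,x'$ are distinguishable in $G_j$ or if $e_j\perp e_j'$. They are distinguishable in $\mathcal G[N]$ if and only if they are $j$-separated for every $j\in[k]$.

## 3. From a Family of Graphs to a Single Graph

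We determine $\Theta(\mathcal G[N])$ for families of perfect graphs and a suitable $N$. This requires three lemmas. The first is Alon's construction [2], written in terms of idempotents.

**Lemma 8.** *Let $p\ne p'$ be primes and let $\Sigma$ be a finite set. There are integers $d,D$ and matrices $\bar u_t\in\mathcal I_d(p)$ and $\bar v_t\in\mathcal I_D(p')$, indexed by $t\in\Sigma\times[d]\times[D]$, such that*
$$t\ne t'\quad\Longrightarrow\quad \bar u_t\perp\bar u_{t'}\ \text{ or }\ \bar v_t\perp\bar v_{t'}.$$

*Proof.* For subsets $A,B\subseteq[m]$ of size $pp'-1$, put
$$K(A,B)=1-(|A\cap B|+1)^{p-1}\in\mathbb F_p.$$
The matrix $(|A\cap B|+1)_{A,B}$ has rank at most $m+1$. So $K$ has rank at most $d=(m+1)^{p-1}+1$, and we can write $K(A,B)=\beta_A^{\mathsf T}\gamma_B$ with vectors in $\mathbb F_p^d$.

Put $\bar u_A=\gamma_A\beta_A^{\mathsf T}$. Since $K(A,A)=1$, this is a rank-one idempotent. If $p$ does not divide $|A\cap B|+1$, then $K(A,B)=K(B,A)=0$, and hence $\bar u_A\perp\bar u_B$. Define $\bar v_A$ in the same way over $\mathbb F_{p'}$, in dimension $D=(m+1)^{p'-1}+1$.

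For $A\ne B$ we have $1\le|A\cap B|+1<pp'$, so one of the two primes does not divide this number. The number of sets is $\binom m{pp'-1}$, while $dD=O(m^{p+p'-2})$. Since $pp'-1>p+p'-2$, there are at least $|\Sigma|dD$ sets when $m$ is large. Assign distinct sets to the indices $t$. ∎

The next lemma symmetrizes this construction. Its second property will let the matrices carry additional messages at full rate.

**Lemma 9.** *Let $p\ne p'$ be primes and let $\Sigma$ be a finite set. There are nonempty finite sets $R,S$ and maps*
$$u:\Sigma\times R\times S\to\mathcal I_{|R|}(p),\qquad v:\Sigma\times R\times S\to\mathcal I_{|S|}(p')$$
*such that all distinct $\tau=(\sigma,r,s)$ and $\tau'=(\sigma',r',s')$ satisfy the following.*

1. *$u(\tau)\perp u(\tau')$ or $v(\tau)\perp v(\tau')$.*
2. *If $\sigma=\sigma'$, then either $r\ne r'$ and $u(\tau)\perp u(\tau')$, or $s\ne s'$ and $v(\tau)\perp v(\tau')$.*

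*Proof.* Take the matrices of Lemma 8, and let $\mathsf A=GL_d(\mathbb F_p)$ and $\mathsf B=GL_D(\mathbb F_{p'})$. For each $t=(\sigma,y,z)$, choose $\gamma_t\in\mathsf A$ and $\eta_t\in\mathsf B$ with
$$\gamma_t\bar u_t\gamma_t^{-1}=\Delta_y,\qquad \eta_t\bar v_t\eta_t^{-1}=\Delta_z .$$
Put $R=[d]\times\mathsf B$ and $S=[D]\times\mathsf A$. For $r=(y,h)$, $s=(z,g)$ and $t=(\sigma,y,z)$, define
$$u(\sigma,r,s)=g\Delta_yg^{-1}\otimes\Delta_{h\eta_t},\qquad v(\sigma,r,s)=h\Delta_zh^{-1}\otimes\Delta_{g\gamma_t}.$$
The second factors act on $\mathbb F_p^{\mathsf B}$ and $\mathbb F_{p'}^{\mathsf A}$, so the dimensions are $|R|$ and $|S|$.

Property 1 follows from the second factors unless
$$h\eta_t=h'\eta_{t'}=:\hat h\quad\text{and}\quad g\gamma_t=g'\gamma_{t'}=:\hat g .$$
In that case $t\ne t'$, because otherwise $\tau=\tau'$. The first factors of $u(\tau)$ and $u(\tau')$ are then $\hat g\bar u_t\hat g^{-1}$ and $\hat g\bar u_{t'}\hat g^{-1}$. Those of $v(\tau)$ and $v(\tau')$ are $\hat h\bar v_t\hat h^{-1}$ and $\hat h\bar v_{t'}\hat h^{-1}$. By Lemma 8, one of these pairs is orthogonal.

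Now let $\sigma=\sigma'$. If $r\ne r'$ and $s\ne s'$, property 2 follows from property 1. Suppose that $s=s'$, so that $(y,h)\ne(y',h')$. If $y\ne y'$, the first factors of $u(\tau)$ and $u(\tau')$ are orthogonal. If $y=y'$, then $t=t'$ and $h\ne h'$, so their second factors are orthogonal. The case $r=r'$ is symmetric. ∎

The third lemma connects all positions at which two words differ. Its proof uses the local constraints of expander codes [28].

**Lemma 10.** *Let $q\ge\max\{257,|\mathcal X|\}$ be prime and put $\Sigma=\mathbb F_q^2$. For every expander $([n],E)$ there is a map $w:\mathcal X^n\to\Sigma^E$ with the following property. Given $x\ne x'$, call an edge $e$ active if $w_e(x)\ne w_e(x')$. Then any two positions at which $x$ and $x'$ differ are joined by a path of active edges.*

*Proof.* Regard $\mathcal X$ as a subset of $\mathbb F_q$. We construct maps $y,z:\mathcal X^n\to\mathbb F_q^E$ and take $w=(y,z)$.

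*Step 1: a surjective linear map.* Choose Vandermonde vectors $h_0,\dots,h_{256}\in\mathbb F_q^{64}$, any 64 of which are linearly independent. At each vertex $a$, assign $h_1,\dots,h_{256}$ bijectively to the incident edges, and write $h_{a,e}$ for the vector assigned to $e$. Draw independent uniform scalars $c_{a,e}\in\mathbb F_q\setminus\{0\}$, and define
$$T:\mathbb F_q^E\to(\mathbb F_q^{64})^n,\qquad (Ty)_a=\sum_{e\ni a}c_{a,e}\,y_e\,h_{a,e}.$$

If $T$ is not surjective, there is a nonzero $\varphi=(\varphi_a)_a$ with
$$c_{a,e}\langle\varphi_a,h_{a,e}\rangle+c_{b,e}\langle\varphi_b,h_{b,e}\rangle=0\qquad\text{for every edge }e=ab. \tag{4}$$
Let $U=\{a:\varphi_a\ne0\}$. For $a\in U$, the number $\langle\varphi_a,h_{a,e}\rangle$ vanishes for at most 63 incident edges, so it is nonzero for at least 193. If (4) holds, the other endpoints of these edges lie in $U$. By (3), we then have $|U|\ge n/7$.

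For a fixed $\varphi$ with support $U$, at least $96|U|$ of the equations (4) contain a nonzero term. Each of them holds with probability at most $1/(q-1)$, independently of the others. Put $\rho=q^{64}(q-1)^{-96}$, which is less than $2^{-7}$. The probability that $T$ is not surjective is at most
$$\sum_{U:\,|U|\ge n/7}\rho^{|U|}\le2^n\rho^{n/7}<1 .$$
Fix scalars for which $T$ is surjective.

*Step 2: large components.* For each $x$, choose $y(x)$ with $(Ty(x))_a=x_ah_0$ for all $a$. Given $x\ne x'$, put $\delta=y(x)-y(x')$. At every vertex $a$,
$$\sum_{e\ni a}c_{a,e}\,\delta_e\,h_{a,e}-(x_a-x_a')h_0=0 .$$
A nontrivial relation among $h_0,\dots,h_{256}$ has at least 65 nonzero coefficients. Thus, if $x_a\ne x_a'$ or if $\delta$ is nonzero on some edge at $a$, then $\delta$ is nonzero on at least 64 edges at $a$.

Consider the subgraph formed by the edges with $\delta_e\ne0$. The component of any position with $x_a\ne x'_a$ has minimum degree at least 64. By (3), it has at least $n/7$ vertices.

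*Step 3: merging the components.* Choose the words $z(x)\in\mathbb F_q^E$ independently and uniformly. Since $|E|=128n$, the probability that some two of them agree on at least $27n$ edges is at most
$$q^{2n}\,2^{128n}\,q^{-27n}<1 .$$
Fix a choice for which this does not happen.

Suppose that two differing positions lie in different components of the active subgraph. By Step 2, each of these components has at least $n/7$ vertices. If $U$ is one of them, then $n/7\le|U|\le6n/7$, and (2) gives
$$|\partial U|\ge224\cdot\tfrac6{49}\,n>27n .$$
No edge of $\partial U$ is active, so $z(x)$ and $z(x')$ agree on all of them. This is a contradiction. ∎

**Theorem 11.** *From $k$ and $|\mathcal X|$ one can compute a positive integer $N$ such that every family $\mathcal G=(G_1,\dots,G_k)$ of graphs on $\mathcal X$ satisfies*
$$C_0(\mathcal G)\ \le\ \log\Theta(\mathcal G[N])-\log N\ \le\ \sup_P\min_j\Phi(G_j,P). \tag{5}$$
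*If all $G_j$ are perfect, both inequalities are equalities.*

*Proof.* We begin with the lower bound. Take $\Sigma$ from Lemma 10. For each ordered pair $i\ne j$ in $[k]$, apply Lemma 9 with $(p,p')=(p_i,p_j)$ to obtain $R_{ij},S_{ij},u_{ij},v_{ij}$. Put
$$N=\prod_{i\ne j}\big(|R_{ij}|\,|S_{ij}|\big)^{256}.$$
This number is computable from $k$ and $|\mathcal X|$. In particular, it does not depend on the block length.

*The code.* Let $([n],E)$ be an expander with the labelling $w$ of Lemma 10. Let $\mathcal C\subseteq\mathcal X^n$ be a set of size $M(\mathcal G,n)$ that is independent in every $G_j^{\boxtimes n}$.

A *link* is an ordered tuple $\ell=(a,b,i,j)$ with $ab\in E$ and $i\ne j$. A *message* consists of a word $x\in\mathcal C$ together with a pair $(r_\ell,s_\ell)\in R_{ij}\times S_{ij}$ for every link $\ell=(a,b,i,j)$. There are $256n$ links for each $(i,j)$, so there are $|\mathcal C|N^n$ messages.

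Given a message, put $\tau_\ell=(w_{ab}(x),r_\ell,s_\ell)$. For each $h\in[k]$, the link $\ell$ contributes one matrix over $\mathbb F_{p_h}$ to each of its endpoints:
$$\text{to }a:\ \begin{cases}u_{ij}(\tau_\ell),&h=i,\\ \Delta_{r_\ell},&h\ne i,\end{cases}\qquad\qquad \text{to }b:\ \begin{cases}v_{ij}(\tau_\ell),&h=j,\\ \Delta_{s_\ell},&h\ne j.\end{cases}$$
Their dimensions are $|R_{ij}|$ at $a$ and $|S_{ij}|$ at $b$.

Let $e_{a,h}$ be the Kronecker product, in a fixed order, of all matrices over $\mathbb F_{p_h}$ contributed to $a$. For each $(i,j)$, the position $a$ is the first endpoint of 256 links and the second endpoint of 256 links. Hence $e_{a,h}\in\mathcal I_N(p_h)$. The codeword of the message has the letter $(x_a,e_{a,1},\dots,e_{a,k})$ at position $a$.

Now take two distinct messages, with words $x$ and $x'$. Call a position $j$-separated if the two letters at that position are. We must find a position that is $j$-separated for all $j$.

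*Case 1: $x=x'$.* Some link $\ell=(a,b,i,j)$ has $(r_\ell,s_\ell)\ne(r'_\ell,s'_\ell)$. Its label is the same for both messages, so property 2 of Lemma 9 applies.

Suppose that $r_\ell\ne r'_\ell$ and $u_{ij}(\tau_\ell)\perp u_{ij}(\tau_\ell')$. Then the two contributions of $\ell$ to $a$ are orthogonal over every one of the $k$ fields, and $a$ is the required position. In the other alternative, the same holds for $b$.

*Case 2: $x\ne x'$.* Suppose that no position is $j$-separated for all $j$. We claim that if $a$ is $j$-separated and $ab$ is an active edge, then $b$ is $j$-separated.

Indeed, there is an $i\ne j$ for which $a$ is not $i$-separated. Consider the link $\ell=(a,b,i,j)$. Since the edge is active, $\tau_\ell\ne\tau_\ell'$. The matrices $u_{ij}(\tau_\ell)$ and $u_{ij}(\tau_\ell')$ are not orthogonal, because $a$ is not $i$-separated. Property 1 of Lemma 9 therefore gives $v_{ij}(\tau_\ell)\perp v_{ij}(\tau'_\ell)$, which proves the claim.

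By the choice of $\mathcal C$, for each $j$ there is a position $a_j$ at which $x$ and $x'$ are distinguishable in $G_j$. This position is $j$-separated, and the two words differ there. By Lemma 10, an active path leads from $a_j$ to $a_1$. The claim shows that $a_1$ is $j$-separated for every $j$, a contradiction.

Thus $\alpha(\mathcal G[N]^{\boxtimes n})\ge N^nM(\mathcal G,n)$ for infinitely many $n$. This gives the lower bound in (5).

*The converse.* Take an independent set in $\mathcal G[N]^{\boxtimes n}$, and let $\mathcal B_P$ consist of its words whose $\mathcal X$-part has type $P$. Fix $j$ and cliques $K_1,\dots,K_n$ of $G_j$.

Consider two distinct words of $\mathcal B_P$ whose $\mathcal X$-parts lie in $K_1\times\dots\times K_n$. They are $j$-separated at some position, and this must be due to their matrices. Their products $\bigotimes_a e_{a,j}\in\mathcal I_{N^n}(p_j)$ are therefore orthogonal. So there are at most $N^n$ such words.

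Drawing the cliques independently from a distribution $Q$ and taking expectations gives
$$|\mathcal B_P|\prod_x\kappa_Q(x)^{nP(x)}\le N^n .$$
Optimizing over $Q$ and $j$, we obtain $\frac1n\log|\mathcal B_P|\le\log N+\min_j\Phi(G_j,P)$. There are at most $(n+1)^{|\mathcal X|}$ types, and the upper bound follows.

For perfect graphs, the two outer terms of (5) are equal by Theorem 5. ∎

## 4. Compound Capacities as Zero-Error Capacities

We now choose the perfect graphs so that (5) evaluates a prescribed optimization problem.

**Definition 12.** An *entropy program* consists of a finite set $\mathcal A$, maps $g_1,\dots,g_k$ from $\mathcal A$ to finite sets, and functions $r_1,\dots,r_k,s_1,\dots,s_l:\mathcal A\to\mathbb Q_{>0}$, where $k\ge1$ and $l\ge0$. For a random variable $A$ with law $P\in\mathcal P(\mathcal A)$, put
$$f_j(P)=H(g_j(A))+\mathbb E\log r_j(A),\qquad c_i(P)=\mathbb E\log s_i(A).$$
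A distribution $P$ is *feasible* if all $c_i(P)$ vanish. We require that some strictly positive $P$ is feasible. The *value* of the program is the maximum of $\min_jf_j(P)$ over feasible $P$.

**Theorem 13.** *For every entropy program with value $V$, there are a graph $G$ and a positive integer $N$ with $\Theta(G)=N\,2^V$.*

*Proof.* *Step 1: no constraints and integer weights.* Suppose that $l=0$ and that all $r_j(a)$ are integers. Let
$$\mathcal X=\{(a,w_1,\dots,w_k):a\in\mathcal A,\ w_j\in[r_j(a)]\}.$$
Declare two letters distinguishable in $G_j$ if $g_j(a)\ne g_j(a')$, or if $a=a'$ and $w_j\ne w_j'$. Then $G_j$ is a disjoint union of joins of disjoint unions of cliques, so it is perfect. A maximal clique is specified by one value $b$ of $g_j$ and, for each $a\in g_j^{-1}(b)$, one value of $w_j$.

Let $X$ have law $\hat P\in\mathcal P(\mathcal X)$. Let $A$ be its first component, with law $P$, and let $P_j$ be the law of $g_j(A)$. Draw a clique by choosing $b$ according to $P_j$ and the values of $w_j$ uniformly. It contains a given letter with probability $P_j(g_j(a))/r_j(a)$. Hence
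$$\Phi(G_j,\hat P)\le f_j(P).$$

Now suppose that $(w_1,\dots,w_k)$ is uniform given $A$. A clique $K$ with $g_j$-value $b$ then satisfies $\mathbb E[1_K(X)\,r_j(A)]\le P_j(b)$. For every distribution $Q$ on cliques, Jensen's inequality gives
$$f_j(P)-\mathbb E\log\frac1{\kappa_Q(X)}\le\log\mathbb E\,\frac{\kappa_Q(X)\,r_j(A)}{P_j(g_j(A))}\le0 .$$
For this $\hat P$, we therefore have $\Phi(G_j,\hat P)=f_j(P)$ for all $j$ simultaneously. Thus $\sup_{\hat P}\min_j\Phi(G_j,\hat P)=V$, and Theorem 11 applies.

*Step 2: rational weights.* Multiplying all $r_j(a)$ by a common denominator $M$ increases the value by $\log M$. The factor $M$ is absorbed into $N$.

*Step 3: constraints.* Put $f=\min_jf_j$ and $c=(c_1,\dots,c_l)$, and choose $B$ with $|f|\le B$. On the polytope $Y=c(\mathcal P(\mathcal A))$, define
$$\psi(y)=\max\{f(P):c(P)=y\}.$$
This function is concave, and $\psi(0)=V$. Since a strictly positive distribution is feasible, $0$ lies in the relative interior of $Y$. Hence there is a $\rho>0$ such that $-\rho y/\|y\|_\infty\in Y$ for every nonzero $y\in Y$. Concavity on the segment from this point to $y$ gives
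$$\psi(y)\le V+\frac{2B}\rho\,\|y\|_\infty .$$
For any integer $L\ge2B/\rho$, it follows that
$$V=\max_{P\in\mathcal P(\mathcal A)}\big(f(P)-L\|c(P)\|_\infty\big)=\max_{P\in\mathcal P(\mathcal A)}\ \min_{j,\,i,\,\pm}\big(f_j(P)\pm Lc_i(P)\big).$$
The last expression is an entropy program without constraints, with weights $r_j(a)s_i(a)^{\pm L}$. ∎

**Theorem 14.** *There is an algorithm that, given a finite compound channel $\mathcal W$ with rational transition probabilities, produces a rational DMC $W$ and a positive integer $N$ such that*
$$C_0(W)=C(\mathcal W)+\log N .$$

*Proof.* Let $\mathcal A$ consist of the tuples $(x,y_1,\dots,y_k)$ with $\prod_jW_j(y_j|x)>0$. Let $g_j$ return $y_j$, and let $r_j$ return $W_j(y_j|x)$. For every tuple in $\mathcal A$, impose the constraint
$$P(x,y_1,\dots,y_k)=P_X(x)\prod_jW_j(y_j|x),$$
where $P_X$ is the first marginal of $P$.

After clearing denominators, these are homogeneous linear equations in $P$ with integer coefficients. Since every integer $m$ equals $\log2^m$, they have the form required in Definition 12. Every input distribution $P_X$ determines exactly one feasible $P$, and the uniform input gives a strictly positive one. For feasible $P$,
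$$f_j(P)=H(Y_j)-H(Y_j|X)=I(P_X,W_j).$$
By Theorem 3, the value of the program is $C(\mathcal W)$. Now apply Theorems 13 and 2.

The polytope $Y$ in Step 3 is rational here, so suitable $\rho$, $B$ and $L$ can be computed. All other steps are explicit finite constructions. ∎

**Remark 15.** By Ahlswede's theorem [1], the number $C(\mathcal W)+\log N$ is also the maximal-error capacity of a 0-1 AVC.

The constraints in Definition 12 may have irrational coefficients. This allows us to multiply and divide logarithms. Let
$$\mathbb L=\mathbb Q(\log3,\log5,\log7,\dots)$$
be the field generated by the binary logarithms of the positive integers.

**Theorem 16.** *For every $\xi\in\mathbb L$, there are a graph $G$ and a positive integer $N$ with $\Theta(G)=N\,2^\xi$.*

*Proof.* Let $\Lambda=\{\log r:r\in\mathbb Q_{>0}\}$. This is an additive group containing $\mathbb Z$. Write $\xi=F(\lambda)/F'(\lambda)$, where $\lambda=(\lambda_1,\dots,\lambda_m)\in\Lambda^m$, the polynomials $F,F'\in\mathbb Z[X_1,\dots,X_m]$ have degree at most $d$, and $F'(\lambda)\ne0$.

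For each monomial $\mu$ of degree at most $d$, introduce unknowns $y_\mu$ and $z_\mu$, and let $F_\mu,F'_\mu$ be the corresponding coefficients. Consider the linear system
$$y_1=1,\qquad y_{\mu X_i}=\lambda_iy_\mu,\qquad z_{\mu X_i}=\lambda_iz_\mu,\qquad \sum_\mu F'_\mu z_\mu=\sum_\mu F_\mu y_\mu ,$$
where the two middle equations range over all $i$ and all $\mu$ of degree less than $d$. Its coefficients lie in $\Lambda$. It has exactly one solution, and this solution has $z_1=\xi$.

Let $s$ be the number of unknowns. Choose an integer $T$ larger than the absolute value of every coordinate of the solution, and put $\mathcal A=\{-T,T\}^s$. Require that the mean $\mathbb EA$ solves the system. At each point of $\mathcal A$, the residual of each equation lies in $\Lambda$, so these constraints are admissible. A product distribution with the required mean is feasible and strictly positive.

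Finally, take $k=1$, let $g_1$ be constant, and let $\log r_1(a)$ be the coordinate of $a$ that corresponds to $z_1$. The value of this program is $\xi$, and Theorem 13 applies. ∎

## 5. Exact Computability of $\Theta$ and Closed Formulas

Theorem 16 brings the Shannon capacity within reach of the following result on algebraic independence.

**Theorem 17** (Philippon [27], Diaz [14]). *Suppose that the real tuple $(x_1,\dots,x_m)$ has the following property. For every $\varepsilon>0$ there is an $H_0$ such that*
$$|h_1x_1+\dots+h_mx_m|\ge\exp(-H^\varepsilon)$$
*for all $H\ge H_0$ and all nonzero integer vectors $h$ with $\max_i|h_i|\le H$. Suppose that $(y_1,\dots,y_m)$ has the same property. Then the numbers $e^{x_iy_j}$ generate a field of transcendence degree at least $m/2-1$ over $\mathbb Q$.*

**Theorem 18.** *The field generated by the Shannon capacities of all finite graphs has infinite transcendence degree over $\mathbb Q$.*

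*Proof.* Let $p_1,\dots,p_m$ be distinct primes, and put $x_i=\ln p_i$ and $y_i=\log p_i$. The $x_i$ are linearly independent over $\mathbb Q$. By [5, Theorem 3.1], there is a constant $c$ such that $|\sum_ih_ix_i|\ge H^{-c}$ for all $H\ge2$ and all nonzero integer vectors with $\max_i|h_i|\le H$. So both tuples satisfy the hypothesis of Theorem 17.

By Theorem 16, each number
$$e^{x_iy_j}=2^{\log p_i\,\log p_j}$$
is a rational multiple of a Shannon capacity. The transcendence degree is therefore at least $m/2-1$ for every $m$. ∎

**Definition 19.** An *extended BSS machine* is a BSS machine over $\mathbb R$ [8] with finitely many arbitrary real constants. Besides field operations and comparisons, it has two further instructions:

- It can extract a specified real root of a nonzero polynomial whose coefficients are in its registers.
- It can query a fixed, arbitrary oracle $\mathbb N\to\mathbb N$.

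Such a machine can evaluate the Lovász number exactly, as well as every finite optimal value of a rational semidefinite program. Its oracle may encode the halting problem or the Kolmogorov oracle of [9].

**Corollary 20.** *No extended BSS machine outputs $\Theta(G)$ for every graph $G$. Likewise, none outputs $2^{C_0(W)}$ for every rational DMC $W$.*

*Proof.* Let $c_1,\dots,c_r$ be the constants of the machine. On rational input, induction on the number of steps shows that all register contents are algebraic over $\mathbb Q(c_1,\dots,c_r)$. All outputs thus lie in one field of transcendence degree at most $r$. This contradicts Theorem 18. ∎

**Remark 21.** Finitely many transcendental capacities would not suffice for this argument, because the machine could store them as constants. For the same reason, the corollary is consistent with the positive result for fixed alphabets recalled in [9]. In that setting only finitely many confusability graphs occur.

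The numbers in Theorem 16 still have closed expressions. To go further we use the entropy terms. Call a complex number *elementary* if it lies in the smallest algebraically closed subfield of $\mathbb C$ that is closed under the exponential function and all branches of the logarithm.

*Schanuel's conjecture* states that if $\alpha_1,\dots,\alpha_n\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(\alpha_1,\dots,\alpha_n,e^{\alpha_1},\dots,e^{\alpha_n})$ has transcendence degree at least $n$.

**Theorem 22.** *Let $h$ be the binary entropy function, and let $t\approx0.227$ be the solution of $h(t)=1-t$ in $(0,\frac12)$. There are a rational DMC $W$ and a positive integer $N$ with*
$$C_0(W)=\log N+1-t .$$
*If Schanuel's conjecture holds, then neither $C_0(W)$ nor $\Theta(G_W)$ is elementary.*

*Proof.* Take $\mathcal A=\{0,1\}$ and no constraints. Let $g_1$ be the identity, with $r_1\equiv1$. Let $g_2$ be constant, with $r_2(0)=2$ and $r_2(1)=1$. The value of this program is
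$$\max_{0\le p\le1}\min\{h(p),1-p\}=1-t,$$
so Theorem 13 gives the first assertion. The underlying family consists of a three-vertex graph with one edge, together with its complement.

The number $t$ is irrational. Indeed, if $t=m/n$ in lowest terms, its defining equation becomes
$$n^n=2^{n-m}\,m^m\,(n-m)^{n-m}.$$
Both $m$ and $n-m$ are coprime to $n$, so both equal one. This contradicts $t<\frac12$.

It remains to show, under the conjecture, that $t$ is not elementary. We use the tower method of Lin [21] and Chow [10]. Put $u=\ln t$ and $v=\ln(2-2t)$. Then
$$e^u+\tfrac12e^v=1,\qquad tu+(1-t)v=0 . \tag{6}$$

Suppose that $t$ is elementary. Then there is a sequence $\alpha_1,\dots,\alpha_n$ whose rational span contains $u$ and $v$ and which has the following property. If $K_0=\overline{\mathbb Q}$ and $K_i$ is the algebraic closure of $K_{i-1}(\alpha_i,e^{\alpha_i})$, then for each $i$ at least one of $\alpha_i,e^{\alpha_i}$ lies in $K_{i-1}$. In particular, $K_i$ has transcendence degree at most $i$.

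A term in the rational span of its predecessors does not enlarge the field and can be deleted. We may therefore assume that the $\alpha_i$ are linearly independent and that $n$ is minimal. Since $u\ne0$, we have $n\ge1$. Write
$$u=a\alpha_n+u',\qquad v=b\alpha_n+v',$$
with $a,b\in\mathbb Q$ and with $u',v'$ in the rational span of the earlier terms. By minimality, $(a,b)\ne(0,0)$.

Let $q$ be a common denominator of $a$ and $b$. By (6), the number $e^{\alpha_n/q}$ is a zero of the Laurent polynomial
$$e^{u'}Z^{qa}+\tfrac12e^{v'}Z^{qb}-1$$
over $K_{n-1}$. This polynomial is nonzero. If $a\ne b$, it has a nonconstant term that cannot cancel. If $a=b\ne0$, its constant term is $-1$. Hence $e^{\alpha_n}$ and $t=e^u$ lie in $K_{n-1}$.

The second equation of (6) now gives $(ta+(1-t)b)\,\alpha_n\in K_{n-1}$. The coefficient of $\alpha_n$ is nonzero because $t$ is irrational. Thus $\alpha_n\in K_{n-1}$ as well, and $K_n=K_{n-1}$ has transcendence degree at most $n-1$. This contradicts Schanuel's conjecture. ∎

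## 6. Conclusion and Discussion

The zero-error capacity depends only on which transition probabilities vanish. Theorem 14 shows that this pattern can nevertheless encode the ordinary capacity of any finite rational compound channel, up to a known noiseless term. An exact formula for $C_0$ would thus also give one for all these capacities. Section 5 draws two consequences. Unconditionally, no extended BSS machine evaluates $\Theta$ on all graphs. Under Schanuel's conjecture, exponentials and logarithms do not suffice even for one fixed channel. Both statements concern exactly specified rational channels, so they are independent of the discontinuity used in [9].

We have not settled whether $\Theta$ is Borel–Turing computable, or whether it takes a non-computable value. Every value determined here is the maximum of a computable continuous function on a simplex, and is therefore a computable number. As recalled in [9], computable compound channels with infinitely many members can have non-computable capacity. Our construction does not reach them, because it uses at least one prime per member and the graph grows accordingly. The recent uncomputability results for quantum channels [15] and Gaussian networks [6] concern other channel models.

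Two questions about the construction also remain. First, we do not know whether the capacity of every finite family of graphs, without perfectness, is the capacity of one graph up to a noiseless term. The lower bound in (5) holds in that generality, but we have no matching converse. Second, our integers $N$ are very large, and it would be interesting to find small graphs with the same behaviour.
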